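\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\at}{\widetilde{\alpha}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{\large An Elementary Proof of the Asymptotic Optimality of Adaptive Three-Stage Generalized Likelihood Ratio Tests}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small\textbf{Abstract:} The main theorem of Bartroff and Lai (2008b) states that their adaptive three-stage test asymptotically minimizes the expected sample size at every point of a multiparameter exponential family. We give a self-contained proof that uses only convexity, Kolmogorov's inequality and a change of measure, and that requires less inflation of the second-stage sample size. When the stopping thresholds are computed by the normal approximation that Bartroff and Lai prescribe, no further hypothesis is needed. Thresholds computed exactly must obey an upper bound. We verify this bound for a class of families containing all their examples, and show that without it the theorem can fail.}

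\medskip
\noindent{\small\textbf{Keywords.} Change of measure; Kullback-Leibler information; Multiparameter exponential family; Multistage test; Sample size re-estimation}

\noindent{\small\textbf{Subject Classifications.} 62L10; 62F03; 62F05}

\section{\large INTRODUCTION}

A clinical trial that re-estimates its sample size from an internal pilot has to allow for error in the pilot estimate. Lorden (1983) showed, for one-parameter exponential families, that it is enough to inflate the second stage slightly and keep a third stage in reserve. The resulting test asymptotically attains Hoeffding's (1960) lower bound on the expected sample size. Bartroff (2006) extended this to $t$-tests with parameters in a compact set. Bartroff and Lai (2008a) combined Lorden's design with the stopping boundaries of Lai and Shih (2004) to obtain a test for general exponential families, whose asymptotic optimality is Theorem~4.1 of Bartroff and Lai (2008b).

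The proof given there quotes Hoeffding's bound for one inequality. For the other, it invokes a moderate deviation estimate and refers to an argument like that for Theorem~2(ii) of Lai and Shih (2004), without carrying it out. The survey of Tartakovsky et al.\ (2025, Theorem~19) also proceeds through Hoeffding's bound, and we know of no other proof in this generality. The related results of Xing and Fellouris (2022) concern deterministic stage sizes and optimality at two specified distributions.

Here we derive both inequalities from one deterministic estimate of the log-likelihood ratio. Two of the ideas used are old. The lower bound is the classical change of measure; see Chernoff (1959) and Tartakovsky et al.\ (2014, Section~3.4). The plan of showing that two stages suffice on an event where all the estimates are accurate is Lorden's, as presented by Bartroff (2006). What shortens the proof is that our estimate holds over the whole parameter space at once. It therefore passes to infima over the hypotheses, with no Taylor expansion and no analysis of constrained maximum likelihood estimates.

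Throughout, $X_1,X_2,\ldots$ are i.i.d.\ with density $f_\theta(x)=\exp\{\theta'x-\psi(\theta)\}$ with respect to a measure on ${\bf R}^d$. As usual when $\nabla\psi$ and its inverse are used, the natural parameter space $\Theta$ is open and the measure is not carried by a hyperplane. The maximum likelihood estimate is $\hth_n=(\nabla\psi)^{-1}(\bar X_n)$, and
$$I(\theta,\lambda)=(\theta-\lambda)'\nabla\psi(\theta)-\psi(\theta)+\psi(\lambda)$$
is the Kullback-Leibler information. The average log-likelihood ratio is
\begin{equation}\label{id}
\ell_n(\theta,\lambda)=\frac1n\sum_{i=1}^n\log\frac{f_\theta(X_i)}{f_\lambda(X_i)}
=I(\theta,\lambda)+(\theta-\lambda)'\{\bar X_n-\nabla\psi(\theta)\},
\end{equation}
so that $I(\hth_n,\lambda)=\ell_n(\hth_n,\lambda)=\sup_\theta\ell_n(\theta,\lambda)$.

Section~\ref{design} recalls the test and the two definitions of its thresholds, approximate and exact. Section~\ref{main} proves the theorem. Sections~\ref{exact} and~\ref{example} concern only the exact thresholds, for which the published statement turns out to need a condition. Section~\ref{disc} gives concluding remarks.

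\section{\large THE ADAPTIVE DESIGN}\label{design}

\subsection{The 3-Stage GLR Test}

Let $u:\Theta\to{\bf R}$ be continuously differentiable, and let $u_0<u_1$ be two of its values. We test $H_0:u(\theta)\le u_0$ against $H_1:u(\theta)\ge u_1$ with nominal error probabilities $\alpha$ and $\at$, using between $m$ and $M$ observations. The value $u_0$ is fixed, but $u_1$ may vary with $\alpha$, $\at$ and $M$. Put
$$\Gamma_j=\{\lambda:u(\lambda)=u_j\},\quad I_j(\theta)=\inf_{\lambda\in\Gamma_j}I(\theta,\lambda),\quad L=L_0=|\log\alpha|,\quad L_1=|\log\at|.$$
Bartroff and Lai (2008b) take $u_1$ to be the \emph{implied alternative}. This means that the level-$\alpha$ generalized likelihood ratio (GLR) test with fixed sample size $M$ has power whose infimum over $\Gamma_1$ is $1-\at$.

Given an inflation factor $\rho_m>0$, the cumulative sample sizes are $n_1=m$, $n_3=M$ and
\begin{equation}\label{n2}
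n_2=m\vee\{M\wedge\lceil(1+\rho_m)n(\hth_m)\rceil\},\qquad n(\theta)=\min_{j=0,1}L_j/I_j(\theta).
\end{equation}
The GLR statistics are $\Lambda_{i,j}=n_iI_j(\hth_{n_i})$. At a stage $i\le2$ with $n_i<M$, sampling ends if either of the following holds, acceptance prevailing if both do:
\begin{align}
u(\hth_{n_i})>u_0\quad\mbox{and}\quad\Lambda_{i,0}\ge b_0&\qquad\mbox{(reject $H_0$)},\label{rej}\\
u(\hth_{n_i})<u_1\quad\mbox{and}\quad\Lambda_{i,1}\ge b_1&\qquad\mbox{(accept $H_0$)}.\label{acc}
\end{align}
If $M$ is reached, the decision is made with a third threshold, which has no effect on the total sample size $N$. When $\hth_{n_i}$ does not exist, $\Lambda_{i,j}$ is the log ratio of the suprema of the likelihood over $\Theta$ and $\Gamma_j$, and any convention may be used for $u(\hth_{n_i})$ and $n(\hth_m)$.

\subsection{Exact and Approximate Thresholds}

Fix $0<\eps_0,\eps_1<1$. The \emph{exact} thresholds satisfy
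\begin{align}
\sup_{\lambda\in\Gamma_0}P_\lambda\{N<M\mbox{ and $H_0$ is rejected}\}&=\eps_0\alpha,\label{cal0}\\
\sup_{\lambda\in\Gamma_1}P_\lambda\{\mbox{(\ref{acc}) holds at a stage $i\le2$ with $n_i<M$}\}&=\eps_1\at.\label{cal1}
\end{align}
If discreteness prevents equality, one may take any $b_j$ that is conservative while $b_j-1$ is not. The only change below is to read $b_j-1$ for $b_j$ in the proof of Theorem~3.2.

To compute thresholds, Bartroff and Lai (2008b, Sections~2.1 and~2.3) solve these equations with the signed roots of the GLR statistics replaced by a standard Gaussian random walk. We call the solutions the \emph{approximate} thresholds. Each left side is then at least the probability that the walk is beyond its boundary at time $m$, and at most the sum of these probabilities over times $m,\ldots,M$. Thus, with $\Phi$ the standard normal distribution function,
$$\Phi(-\sqrt{2b_j})\le\eps_je^{-L_j}\le M\,\Phi(-\sqrt{2b_j}).$$
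When $L_1\sim L\to\infty$ and $M=O(L)$, it follows that the approximate thresholds satisfy
\begin{equation}\label{approx}
b_j=L_j+O(\log L).
\end{equation}

\section{\large ASYMPTOTIC THEORY}

All limits are taken as $\alpha+\at\to0$ in such a way that, for some $0<a<A<\infty$,
\begin{equation}\label{regime}
L_1\sim L,\quad m/L\to a,\quad M/L\to A,\quad\rho_m\to0,\quad m^{1/2}\rho_m\to\infty.
\end{equation}
The last condition is weaker than the original one, $(m/\log m)^{1/2}\rho_m\to\infty$.

\subsection{The Optimality Theorem}\label{main}

\noindent\textbf{Theorem 3.1.} \emph{Assume (\ref{regime}). Let $u_1$ be the implied alternative or, more generally, let $\liminf u_1>u_0$. Let the test use either the approximate thresholds, or exact thresholds for which}
\begin{equation}\label{thr}
b_j\le L_j+o(\rho_mL),\qquad j=0,1.
\end{equation}
\emph{Let $T$, with $m\le T\le M$, be the sample size of any test of $H_0$ against $H_1$ with error probabilities at most $\alpha$ and $\at$. Then, for each fixed $\theta\in\Theta$,}
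\begin{equation}\label{concl}
E_\theta(N)\sim n^*:=m\vee\Big\{M\wedge\frac{L}{I_0(\theta)\vee I_1(\theta)}\Big\},\qquad E_\theta(T)\ge(1+o(1))E_\theta(N).
\end{equation}

\noindent\textit{Proof.} Write $J=I_0(\theta)\vee I_1(\theta)$, and choose $\delta=o(\rho_m)$ with $m\delta^2\to\infty$. Let
$$G_n=\{|\bar X_n-\nabla\psi(\theta)|\le\delta\},\qquad G=\bigcap_{n=m}^MG_n.$$
Kolmogorov's inequality gives $P_\theta(G^c)=O(M/(m\delta)^2)\to0$. Since $\nabla\psi$ is a local diffeomorphism, on $G$ the estimates $\hth_m,\ldots,\hth_M$ exist and tend to $\theta$. Here and below, statements made on $G$ hold for small $\alpha$, uniformly over $G$.

\medskip
\emph{The basic estimate.} The function $I(\theta,\cdot)$ is convex, vanishes at $\theta$, and has a positive minimum on a small sphere around $\theta$. It therefore grows at least linearly: there is a constant $C$ with $|\lambda-\theta|\le C\{1+I(\theta,\lambda)\}$ for all $\lambda\in\Theta$. Its sublevel sets, being closed in ${\bf R}^d$ by Fatou's lemma, are thus compact convex subsets of $\Theta$. In particular, the infima defining $I_0$ and $I_1$ are always attained. By (\ref{id}), on $G_n$,
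\begin{equation}\label{basic}
|\ell_n(\theta,\lambda)-I(\theta,\lambda)|\le C\delta\{1+I(\theta,\lambda)\}\quad\mbox{for all }\lambda\in\Theta.
\end{equation}
Once $C\delta\le1$, the choice $\lambda=\hth_n$ shows that $0\le\ell_n(\hth_n,\theta)\le C\delta$. As $I(\hth_n,\lambda)=\ell_n(\hth_n,\theta)+\ell_n(\theta,\lambda)$, we get
\begin{equation}\label{plug}
|I(\hth_n,\lambda)-I(\theta,\lambda)|\le2C\delta\{1+I(\theta,\lambda)\},\qquad
|I_j(\hth_n)-I_j(\theta)|\le2C\delta(1+J),
\end{equation}
the second inequality following from the first by taking infima over $\Gamma_j$.

\medskip
\emph{The lower bound.} Let $\lambda_j\in\Gamma_j$ attain $I_j(\theta)$. Split the event $\{T\le n\}\cap G_n$ according to the decision. Change measure, on the first $n$ observations, to $P_{\lambda_0}$ where $H_0$ is rejected and to $P_{\lambda_1}$ where it is accepted. Bounding the likelihood ratios by (\ref{basic}) gives
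\begin{equation}\label{com}
P_\theta(T\le n)\le P_\theta(G^c)+(\alpha+\at)\exp\{nJ+C\delta(n+nJ)\},\qquad m\le n\le M.
\end{equation}
Fix $0<\eta<1$ and take $n=\lfloor(1-\eta)n^*\rfloor$. If $n<m$, then $P_\theta(T\le n)=0$. Otherwise $n^*>m$, so $nJ\le(1-\eta)L$, and the last term of (\ref{com}) is at most $e^{-\eta L+o(L)}$. Since $\eta$ is arbitrary, $E_\theta(T)\ge(1+o(1))n^*$.

The same bound holds for $N$. With exact thresholds, the argument just given applies, because it involves only errors made before time $M$, and these are controlled by (\ref{cal0}) and (\ref{cal1}). With approximate thresholds, (\ref{approx}) and (\ref{plug}) show that on $G$, stopping before $M$ requires $NJ\ge(1+o(1))L$.

Inequality (\ref{com}) also shows that the implied alternative has $\liminf u_1>u_0$. If not, a fixed segment from $\Gamma_0$ to a point where $u>u_0$ would contain points of $\Gamma_1$ converging, along a subsequence, to a point of $\Gamma_0$. With that point as $\theta$ we would have $J\to0$, and (\ref{com}) for the fixed sample size test, with $T=n=M$, would read $1\le o(1)$.

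\medskip
\emph{The upper bound.} Since $N\le M=O(n^*)$, it remains to show that $N\le(1+o(1))n^*$ on $G$. We may assume $n^*<M$, so that $J>L/M$ is bounded away from $0$. Because $1/n(\cdot)=\max_jI_j(\cdot)/L_j$, (\ref{plug}) gives
\begin{equation}\label{stable}
n(\hth_k)=(1+O(\delta))\,n(\theta)\sim L/J,\qquad m\le k\le M.
\end{equation}
Hence $n_2\le(1+o(1))n^*$, and it suffices to show that $N\le n_2$. This is trivial if $n_2=M$, so let $n_2<M$ and write $\hth=\hth_{n_2}$. By (\ref{stable}) and $\delta=o(\rho_m)$,
$$n_2\ge(1+\rho_m)\,n(\hth_m)\ge(1+\rho_m/2)\,n(\hth).$$
Choose $j$ with $n(\hth)=L_j/I_j(\hth)$. Then $\Lambda_{2,j}\ge(1+\rho_m/2)L_j\ge b_j$, by (\ref{approx}) or (\ref{thr}).

So the test stops, unless $u(\hth)$ is on the wrong side of $u_j$. Suppose that it is, so that $u_j$ lies between $u(\hth)$ and $u_{1-j}$. Let $\lambda\in\Gamma_{1-j}$ attain $I_{1-j}(\hth)$. The segment from $\hth$ to $\lambda$ meets $\Gamma_j$ at a point $\hth+t(\lambda-\hth)$ with $0\le t\le1$. By convexity and the choice of $j$,
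$$0<I_j(\hth)\le t\,I_{1-j}(\hth)\le t\,(L_{1-j}/L_j)\,I_j(\hth).$$
Therefore $t\to1$ and $I(\hth,\lambda)\sim I_0(\hth)=O(1)$. By (\ref{plug}), the segment then lies in a fixed sublevel set of $I(\theta,\cdot)$, on which $u$ is Lipschitz. This gives $u_1-u_0=O(1-t)\to0$, a contradiction.\qed

\subsection{The Size of the Exact Thresholds}\label{exact}

Condition (\ref{thr}) follows from a tail bound for the GLR statistic that is uniform over $\Gamma_j$. Bounds of this kind are classical; see Kallenberg (1978), Kourouklis (1984), who approximates convex sets by polytopes, and Rubl\'{\i}k (1996). A crude version suffices here, and we include its proof. The result covers every example in Bartroff and Lai (2008b): one or two binomial arms, and normal arms with known, common unknown or separate unknown variances.

\medskip
\noindent\textbf{Theorem 3.2.} \emph{Under (\ref{regime}), the exact thresholds satisfy $b_j\le L_j+O(\log L)$, and hence (\ref{thr}), if the family is contained in a finite product of exponential families, each of one of the following kinds:}
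\begin{itemize}
\item[(a)] \emph{a one-parameter family;}
\item[(b)] \emph{a family whose maximum likelihood estimate exists almost surely for large $n$, and whose parameter stays in a fixed compact subset of its parameter space on $\Gamma_0\cup\Gamma_1$;}
\item[(c)] \emph{a normal family with unknown mean vector and covariance matrix.}
\end{itemize}

\noindent\textit{Proof.} Let $W_n=n\sup_\theta\ell_n(\theta,\lambda)$ and $t=2/a$. It is enough to find $\kappa$ such that
\begin{equation}\label{mom}
E_\lambda\exp(W_n\wedge nt)\le n^\kappa\quad\mbox{for all large $n$ and all }\lambda\in\Gamma_0\cup\Gamma_1.
\end{equation}
Indeed, $\Lambda_{i,j}\le W_{n_i}$ when $\lambda\in\Gamma_j$. Markov's inequality, summed over $m\le n\le M$, then gives $\eps_je^{-L_j}\le M^{\kappa+1}e^{-(b_j\wedge mt)}$, and the result follows because $mt\sim2L$. Enlarging the family increases $W_n$, and in a product $W_n$ is a sum of independent nonnegative terms. So (\ref{mom}) may be checked one factor at a time.

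(a) This is Chernoff's bound. The event $\{W_n>x\}$ is the union over $\theta$ of the events $\{n\ell_n(\theta,\lambda)>x\}$, each of probability at most $e^{-x}$. These are half-lines in $\bar X_n$, so they form two nested collections. Hence $P_\lambda(W_n>x)\le2e^{-x}$, and the expectation in (\ref{mom}) is at most $1+2nt$.

(b) First, all $\theta$ with $I(\theta,\lambda)\le t$ for one of the $\lambda$ in question lie in a single compact set $K\subset\Theta$. To see this, note that $x=\nabla\psi(\theta)$ satisfies
$$E_\lambda e^{v'(X_1-x)}\ge e^{-I(\theta,\lambda)}\ge e^{-t}\quad\mbox{for all }v.$$
Taking $v$ small and parallel to $x$ shows that these $x$ are bounded, and the inequality persists at limit points of the pairs $(x,\lambda)$. Suppose a limit $x$ were on the boundary of the convex support. Letting $v\to\infty$ along an outer normal would give positive mass to a supporting hyperplane, so $\hth_n$ would fail to exist with positive probability. The claim follows, since $\nabla\psi$ is a homeomorphism of $\Theta$ onto the interior of the convex support (Brown, 1986, Theorem~3.6).

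Next, $W_n\wedge nt\le n\max_{\theta\in K}\ell_n(\theta,\lambda)$. For along any segment $\theta_s=\lambda+sv$ in $\Theta$, (\ref{id}) reads
$$\ell_n(\theta_s,\lambda)=I(\theta_s,\lambda)+s\,\frac{d}{ds}\ell_n(\theta_s,\lambda).$$
By concavity, $\ell_n\ge I$ until $\ell_n$ reaches its maximum on the segment. Either that maximum is attained in $K$, or an earlier point has $I=t$, and so lies in $K$ and has $\ell_n\ge t$.

Finally, round each coordinate of $\theta\in K$ to a multiple of $1/n$, up or down according to the sign of that coordinate of $\bar X_n$. This does not decrease $\theta'\bar X_n$, and it changes $n\psi(\theta)$ by $O(1)$. Thus $\exp\{n\max_K\ell_n(\cdot,\lambda)\}$ is at most a constant times a sum of $O(n^d)$ likelihood ratios, each of mean $1$ under $P_\lambda$.

(c) By affine invariance, the law of $W_n$ under $P_\lambda$ does not depend on $\lambda$. Apply (b) at a single $\lambda$.\qed

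\subsection{An Example in Which Exact Thresholds Fail}\label{example}

Let each observation consist of $Z\sim N(\zeta,1)$, an independent $B\sim\mbox{Bernoulli}(p)$ and, when $B=1$, two further independent $N(\xi,\sigma^2)$ responses $Y_1,Y_2$. This is a four-parameter exponential family with $\Theta={\bf R}^3\times(-\infty,0)$ and
$$X=\big(Z,\ B,\ B(Y_1+Y_2),\ B(Y_1^2+Y_2^2)\big).$$
Take $u=\zeta/(1+\xi^2)$, $u_0=0$, $\alpha=\at=\Phi(-\sqrt M/2)$ and $m=\lfloor M/32\rfloor$, with any $\rho_m$ allowed by (\ref{regime}). Then $a=1/4$ and $A=8$. The fixed sample size GLR test rejects when $\bar Z_M\ge1/2$, so the implied alternative is exactly $u_1=1$.

Consider the point $(\zeta,p,\xi,\sigma)=(1,1/m,0,1)$ of $\Gamma_1$. Let $F$ be the event that $\bar Z_m\le1$, that exactly one first-stage observation has $B=1$, and that its responses have mean $y\ge3$ and half-difference $s$ with $0<s^2\le e^{-3L/2}$. Since $y$ and $s$ are independent normal variables, $F$ has probability of order $e^{-3L/4}$, which is much larger than $\at$. On $F$ the estimate $\hth_m$ exists, $u(\hth_m)\le1/10$, and for large $M$
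$$\Lambda_{1,1}=\inf_\xi\Big\{\frac m2(1+\xi^2-\bar Z_m)^2+\log\Big(1+\frac{(y-\xi)^2}{s^2}\Big)\Big\}\ge8m\wedge\frac{3L}2=\frac{3L}2.$$
Here we used the first term for $\xi\ge2$ and the second for $\xi\le2$. Consequently, every $b_1$ that keeps the left side of (\ref{cal1}) at or below $\eps_1\at$ exceeds $3L/2$.

Now let the true parameter be $(\zeta,p,\xi,\sigma)=(-1,1/2,0,1)$. Then $I_0(\theta)=1/2$, $I_1(\theta)=2$ and $n^*=L/2$. On $G$, (\ref{plug}) and (\ref{stable}) give $\Lambda_{i,1}\le(1+o(1))L<b_1$ for $i=1,2$, while $u(\hth_{n_i})<0$. The test does not stop early, and $E_\theta(N)\sim M\sim16\,n^*$, contrary to (\ref{concl}).

Bartroff and Lai (2008b) also ask that $I(\theta,\lambda)$ increase with $u(\lambda)$. This cannot hold literally, since $I(\theta,\cdot)$ is smallest at $\theta$. It serves there to replace the infimum of $I(\theta,\cdot)$ over a hypothesis not containing $\theta$ by the infimum over its boundary $\Gamma_j$. By convexity, that replacement is valid for every continuous $u$, including this one.

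\section{\large DISCUSSION}\label{disc}

The proof is short because $m$ and $M$ have the same order. The event $G^c$ then costs only $o(n^*)$ observations on average, however slowly its probability tends to $0$. This is why a second moment inequality can replace the moderate deviation estimate, and why the logarithm disappears from the condition on $\rho_m$. Like the original theorem, the result is of first order; Lorden (1983) and Bartroff (2006) also bound the remainder in their settings.

The failure in Section~\ref{example} comes from estimates near the edge of the parameter space, and a small change to the test removes it. As in Bartroff (2006), allow early stopping only when $\hth_{n_i}$ lies in a compact set $K\subset\Theta$. The rounding step in the proof of Theorem~3.2(b) holds for all $\lambda\in\Theta$ with constants that depend only on $K$, so it alone gives $b_j\le L_j+O(\log L)$. This remains true if $K$ exhausts $\Theta$ slowly enough as $\alpha\to0$, and the restriction is then eventually inactive on $G$. With this modification, (\ref{concl}) holds for exact thresholds in every family.

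\section*{\large REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bartroff, J. (2006). Efficient three-stage $t$-tests. \emph{IMS Lecture Notes--Monograph Series} 50: 105--111.
\item Bartroff, J. and Lai, T. L. (2008a). Efficient adaptive designs with mid-course sample size adjustment in clinical trials. \emph{Statistics in Medicine} 27: 1593--1611. arXiv:1105.3280.
\item Bartroff, J. and Lai, T. L. (2008b). Generalized likelihood ratio statistics and uncertainty adjustments in efficient adaptive design of clinical trials. \emph{Sequential Analysis} 27: 254--276. arXiv:1105.4667.
\item Brown, L. D. (1986). \emph{Fundamentals of Statistical Exponential Families}. Hayward: Institute of Mathematical Statistics.
\item Chernoff, H. (1959). Sequential design of experiments. \emph{Annals of Mathematical Statistics} 30: 755--770.
\item Hoeffding, W. (1960). Lower bounds for the expected sample size and the average risk of a sequential procedure. \emph{Annals of Mathematical Statistics} 31: 352--368.
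\item Kallenberg, W. C. M. (1978). \emph{Asymptotic Optimality of Likelihood Ratio Tests in Exponential Families}. Mathematical Centre Tracts 77, Amsterdam.
\item Kourouklis, S. (1984). A large deviation result for the likelihood ratio statistic in exponential families. \emph{Annals of Statistics} 12: 1510--1521.
\item Lai, T. L. and Shih, M.-C. (2004). Power, sample size and adaptation considerations in the design of group sequential clinical trials. \emph{Biometrika} 91: 507--528.
\item Lorden, G. (1983). Asymptotic efficiency of three-stage hypothesis tests. \emph{Annals of Statistics} 11: 129--140.
\item Rubl\'{\i}k, F. (1996). A large deviation theorem for the $q$-sample likelihood ratio statistic. \emph{Annals of Statistics} 24: 2280--2287.
\item Tartakovsky, A. G., Bartroff, J., Fuh, C.-D. and Xing, H. (2025). Change, dependence, and discovery: Celebrating the work of T. L. Lai. arXiv:2510.20023.
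\item Tartakovsky, A. G., Nikiforov, I. and Basseville, M. (2014). \emph{Sequential Analysis: Hypothesis Testing and Changepoint Detection}. Boca Raton: CRC Press.
\item Xing, Y. and Fellouris, G. (2022). 3-stage and 4-stage tests with deterministic stage sizes and non-iid data. arXiv:2206.09433.
\end{list}}

\end{document}
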